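# Optimized Gradient Rates for Function-constrained Convex Optimization: A Sharp Threshold in the Number of Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how many function constraints a smooth convex problem can have before they affect the leading constant of its oracle complexity. When the optimal value is known, the accelerated Polyak minorant method has error at most $2LD^2/N^2$ after $N$ iterations, for any number $m$ of constraints. Without constraints, the best possible error is asymptotically half of this. We show that the unconstrained rate $(1+o(1))LD^2/N^2$ is attainable by deterministic methods if and only if $\log m=o(N)$. For sufficiency, we develop a method that combines look-ahead minorant cuts, exponential weights and short runs of optimized gradient steps. It needs no Slater point and no bound on gradients or multipliers, and it also minimizes a maximum of smooth convex functions whose optimal value is unknown. For necessity, we show that $e^{\Lambda N}$ constraints force a strictly larger constant, for every $\Lambda>0$.

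## 1 Introduction

We consider the problem

$$
f^*=\min_{x\in\mathcal X} f(x)\quad\text{s.t.}\quad g_i(x)\le0,\quad i=1,\dots,m, \tag{1}
$$

where $\mathcal X\subseteq\mathbb R^d$ is closed and convex, and $f,g_1,\dots,g_m$ are convex on $\mathbb R^d$ with $L$-Lipschitz gradients. A starting point $x^0\in\mathcal X$ lies within distance $D$ of a solution. Following Deng, Lan and Lin [3], we write

$$
v(x,\eta)=\max\{f(x)-\eta,\,g_1(x),\dots,g_m(x)\},\qquad V(\eta)=\min_{x\in\mathcal X}v(x,\eta).
$$

Then $V(f^*)=0$, and a point $x\in\mathcal X$ is $\varepsilon$-optimal exactly when $v(x,f^*)\le\varepsilon$.

Several methods reach the order $1/N^2$ by solving quadratic subproblems built from all the gradients at a point. Examples include Nesterov's scheme for minimax problems [13, Sec. 2.3] and the constrained gradient method of Zhang and Lan [16]. Deng, Lan and Lin [3] accelerated the Polyak minorant method of Devanathan and Boyd [4]. Their method, APMM, needs only $f^*$ and guarantees $v(y^N,f^*)\le 2LD^2/N^2$ for every $m$. Recent work of Lin and Zhang [11] treats piecewise smoothness and quadratic growth, with bounds stated up to constant factors.

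Without function constraints, the optimal constant is also known. The optimized gradient method (OGM) of Drori and Teboulle [6] and Kim and Fessler [10] has error $(1+o(1))LD^2/N^2$, and Drori [5] proved a matching lower bound. Jang, Das Gupta and Ryu [9] extended this rate to problems with a known proximable term, and Upadhyaya et al. [15] obtained a strongly convex counterpart.

Each of these optimized methods handles one smooth function. Applying them to a smoothing of $v$ gives only the order $1/N$ [12]. To our knowledge, no constant below $2$ has been established for (1), even with a single nonlinear constraint. We therefore ask how many constraints are compatible with the unconstrained constant.

### 1.1 Contributions

First, we give a method whose error after $N$ oracle calls is at most

$$
\Big(1+C\Big(\frac{\log(m+1)}N\Big)^{1/57}\Big)\frac{LD^2}{N^2},
$$

where $C$ is an absolute constant. For subexponentially many constraints, this asymptotically halves the guarantee of APMM and is optimal. The same bound holds for the level-set subproblem $\min_x v(x,\eta)$ at any level $\eta$, without knowledge of $V(\eta)$.

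Second, we show that the condition $\log m=o(N)$ cannot be weakened. Our hard instances convert a prescribed number of steps of an unconstrained hard instance into costlier steps. Each conversion multiplies the number of constraints by a constant independent of $N$. Table 1 summarizes the results.

**Table 1.** Worst-case error as $N\to\infty$, in units of $LD^2/N^2$.

| Result | Constraints | Error |
|---|---|---|
| OGM [10] and lower bound [5] | $m=0$ | $1+o(1)$ |
| APMM [3] | any $m$ | at most $2$ |
| Theorems 2.1 and 3.1 | $\log m=o(N)$ | $1+o(1)$ |
| Theorem 3.1, any deterministic method | $\log m\ge\Lambda N$ | at least $1+c(\Lambda)>1$ |

### 1.2 Preliminaries

An oracle call at a point of $\mathbb R^d$ returns the values and gradients of all $m+1$ functions. A method is deterministic. It knows $\mathcal X,x^0,L,D,f^*$, makes at most $N$ calls, and outputs $\hat x\in\mathcal X$. Other computation is free.

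For $m\ge1$, let $\mathcal R_N(m)$ be the smallest worst-case value of $v(\hat x,f^*)$ that a method can guarantee over all dimensions. Define

$$
\kappa_N(m)=N^2\,\mathcal R_N(m)/(LD^2).
$$

By rescaling, $\kappa_N(m)$ does not depend on $L$ or $D$.

We use two standard facts. A convex function $\psi$ with $1$-Lipschitz gradient satisfies [13, Thm. 2.1.5]

$$
\tfrac12\|\nabla\psi(u)-\nabla\psi(z)\|^2\le\psi(u)-\psi(z)-\langle\nabla\psi(z),u-z\rangle\le\tfrac12\|u-z\|^2. \tag{2}
$$

If $p$ is a probability vector, $\beta>0$, and the numbers $r_j$ lie in an interval of length $H$, then Hoeffding's lemma gives

$$
\frac1\beta\log\sum_jp_je^{\beta r_j}\le\sum_jp_jr_j+\frac{\beta H^2}8. \tag{3}
$$

### 1.3 Paper Structure

Section 2 presents the method and its guarantee. Section 3 gives the hard instances and the resulting threshold. Section 4 concludes, and the appendices contain the proofs.

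## 2 The Look-ahead Minorant Method

In this section, we minimize $\phi=\max_{0\le j\le m}\phi_j$ over $\mathcal X$, where $\phi_0=f-\eta$ and $\phi_j=g_j$ for $j\ge1$. Let $x^*$ be a minimizer with $\|x^0-x^*\|\le D$, and let $\phi^*=\phi(x^*)=V(\eta)$. We rescale so that $L=D=1$ and write

$$
\ell_j(u,z)=\phi_j(z)+\langle\nabla\phi_j(z),u-z\rangle .
$$

The method runs optimized gradient steps on a weighted average of the $\phi_j$, in blocks of $W$ steps, and updates the weights exponentially between blocks. The difficulty is that the gradients have no a priori bound. A function of small weight could therefore change greatly within one block.

To control this, each block starts with a query about twice as far ahead as the block is expected to travel. The cuts from this query prevent large increases of any function. Clipping the minorants from below limits the effect of large decreases.

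The inputs are an integer $W\ge4$ and a real number $n\ge W^3$, which is roughly the oracle budget. Set

$$
c_1=0,\qquad c_k=\tfrac12-\tfrac1W\ \ (k\ge2),\qquad b_k=(1-c_k)^{-1/2},\qquad B_k=\sum_{l=1}^kb_l,\qquad B=B_W,
$$

$$
\gamma=\frac{16W^3}n,\qquad R=2550B^4\sqrt\gamma,\qquad\sigma=4B^2R^2,\qquad\tau=10Bn\sigma^2,\qquad\beta=\frac1{16B^2n\tau^2}.
$$

These choices give $1\le b_k\le\sqrt2$, $W\le B\le2W$ and $4/n\le\gamma\le\sigma\le\tau/4$. The clipping function is $\chi(t)=\max\{t,-\tau\}$.

**Algorithm 1: Look-ahead minorant method**

1. Set $(A,y,x)=(0,x^0,x^0)$.
2. Repeat the following $\lceil n/W\rceil$ times. Let $a>0$ solve $a^2=A+a$, query $z=(Ay+ax)/(A+a)$, and compute
$$x^+=\arg\min_{u\in\mathcal X}\Big\{a\max_j\ell_j(u,z)+\tfrac12\|u-x\|^2\Big\}.$$
Replace $(A,y,x)$ by $\big(A+a,\ (Ay+ax^+)/(A+a),\ x^+\big)$.
3. Query $y$ and subtract the number $\phi(y)$ from every $\phi_j$. From now on, $\phi_j,\ell_j,\phi,\phi^*$ refer to the shifted functions, so $\phi^*\le0$.
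4. While $A<n^2/2$, replace $(A,y,x)$ by the output of Algorithm 2.
5. Output $y$.

Step 2 is the standard accelerated scheme for minimax problems, in the three-sequence form of [14]. It supplies a rough estimate of the optimal value.

For a block with input $(A,y,x)$, define

$$
A(t)=A+t\sqrt A,\qquad Y(t,u)=\frac{Ay+t\sqrt A\,u}{A(t)},\qquad A_k=A(B_k).
$$

**Algorithm 2: One block**

1. Query $y$ and the look-ahead point $\bar z=Y(2B,x)$. Let $p$ be the probability vector with $p_j\propto e^{\beta A\phi_j(y)}$. Set
$$\lambda_j=\sqrt A\,\ell_j(\cdot,\bar z),\qquad e_j=A\big(\phi_j(y)-\ell_j(y,\bar z)\big),$$
$$K=\{u\in\mathcal X:\lambda_j(u)\le0\text{ for all }j\},\qquad h=\sum_jp_j\chi(\lambda_j),\qquad\bar e=\sum_jp_j\min\{e_j,\tau\}.$$
2. If $\operatorname{dist}(x,K)^2\ge\gamma$, return $(A,y,\operatorname{Proj}_Kx)$.
3. Let $\hat u$ minimize $Bh(u)+B^2\|u-x\|^2-\bar e/2$ over $K$. If the minimum is at most $-\gamma$, return $(A(B),Y(B,\hat u),x)$.
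4. Set $I=\{j:e_j\le\sigma\}$, $x_0=x$ and $y_0=y$. For $k=1,\dots,W$:
   - Query $z_k=(A_{k-1}y_{k-1}+b_k\sqrt A\,x_{k-1})/A_k$.
   - Set $\lambda_{jk}=\sqrt A\,\ell_j(\cdot,z_k)$ and $h_k=\sum_{j\in I}p_j\chi(\lambda_{jk})$.
   - Compute $x_k=\arg\min_{u\in K}\{b_kh_k(u)+\frac12\|u-x_{k-1}\|^2\}$.
   - Set $s_k=x_k-x_{k-1}$, $u_k=x_k-c_ks_k$ and $y_k=(A_{k-1}y_{k-1}+b_k\sqrt A\,u_k)/A_k$.
   - Leave the loop if $k\ge2$ and $\|s_k\|^2\ge3W\gamma$.
5. Return $(A_T,y_T,x_T)$, where $T$ is the last index executed.

Since $\phi^*\le0$, the set $K$ contains $x^*$, so all subproblems are well defined. If $\mathcal X$ is polyhedral, they are convex quadratic programs. We call a block *complete* if it reaches Step 5 with $T=W$.

**Theorem 2.1.** *There is an absolute constant $C$ with the following property. For all $N,m\ge1$ and every level $\eta$, a method that knows $L$ and $D$, but not $V(\eta)$, finds $y\in\mathcal X$ with*

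$$
v(y,\eta)-V(\eta)\le\min\Big\{2,\ 1+C\Big(\frac{\log(m+1)}N\Big)^{1/57}\Big\}\frac{LD^2}{N^2}
$$

*in at most $N$ oracle calls. The method is either Algorithm 1 or $N$ iterations of its Step 2. Taking $\eta=f^*$ gives the same bound for $\mathcal R_N(m)$.*

The analysis uses the potential

$$
\Phi(A,y,x)=\frac1\beta\log\sum_{j=0}^me^{\beta A(\phi_j(y)-\phi^*)}+\frac12\|x-x^*\|^2 .
$$

**Proposition 2.2.** *A complete block increases $\Phi$ by at most $1/n$. Every other block decreases $\Phi$ by at least $\gamma/2$.*

**Remark 2.1.** A complete block increases $\sqrt A$ by about $1/\sqrt2$ per oracle call, whereas Step 2 of Algorithm 1 increases it by about $1/2$. This accounts for the factor of two in the error. The number of constraints enters only through the term $\log(m+1)/\beta$ in the initial potential.

**Connection with earlier methods.** The set $K$ is a Polyak minorant cut as in [3, 4], taken at a different point. For one function and no clipping, the inner loop is a constant-weight relative of the methods in [9, 10]. The weights follow the multiplicative weights method [1]. Local stability of softmax weights was used by Carmon et al. [2] on small balls for Lipschitz functions. Here the cuts and the clipping take the place of a Lipschitz bound.

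## 3 Lower Bounds and the Threshold

We now show that exponentially many constraints increase the constant, however small the exponential rate.

**Theorem 3.1.** *Let $0\le J\le N$ and $q\ge784$ be integers, and put $Z=N+2-(1-2^{-1/2})J$. If $m\ge q^J$, then*

$$
\mathcal R_N(m)\ge\frac{LD^2}{(1+77/\sqrt q)^2\,Z\,(Z+1+3\log Z)} .
$$

*The bound already holds for $f\equiv0$ and $\mathcal X=\mathbb R^d$.*

**The hard instances.** As in [5, 8], we smooth a maximum of affine pieces that the oracle reveals one at a time. Our first $J$ pieces also depend on coordinates that belong to later pieces. For a single function, this would disclose those coordinates too early. We conceal them among $q^J$ constraints indexed by the leaves of a tree.

Let $\omega_k=1/2$ for $1\le k\le J$ and $\omega_k=1$ for $J<k\le N+1$. Define positive numbers by

$$
Z_0=1,\qquad Z_k=Z_{k-1}+\sqrt{\omega_k},\qquad\omega_ka_k^2=\frac1{Z_{k-1}}-\frac1{Z_k},\qquad\xi_k=a_k+\frac1{a_kZ_k}. \tag{4}
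$$

Thus $Z_{N+1}=Z$. For $1\le k\le N+1$, write $\bar k=\max\{k,J\}$ and define functions on $\mathbb R^{N+1}$ by

$$
P_k(u)=\frac1{Z_{\bar k}}+\sum_{l=k}^{\bar k}a_l(a_l-u_l),\qquad
\Psi_k(u)=\min_{\tilde u}\Big\{\max_{i\le k}P_i(\tilde u)+\tfrac12\|\tilde u-u\|^2\Big\}.
$$

Set $\Psi_0=0$.

The variable is $x=(x',x'')$. The part $x'$ has one coordinate for each word of length $1,\dots,J$ over $q$ letters, and $x''\in\mathbb R^{2N+2}$. For a word $\alpha$, let $\alpha|l$ be its prefix of length $l$. Let $x'[w,l]$ be the subvector indexed by the words of length $l$ that extend $w$.

Put $\delta=7/\sqrt q\le1/4$. For a word $\alpha$ of length $J$, define

$$
u_l^\alpha(x)=
\begin{cases}
(1+8\delta)x'_{\alpha|l}-\displaystyle\sum_{i=0}^{l-1}\delta^{l-i}\sqrt{a_l^2+\|x'[\alpha|i,l]\|^2},&l\le J,\\[2mm]
\langle v_l,x''\rangle,&l>J,
\end{cases} \tag{5}
$$

where $v_{J+1},\dots,v_{N+1}$ are orthonormal vectors.

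Finally, fix a hidden word $\pi$ of length $J$. Set $k(\pi)=N+1$, and for $\alpha\ne\pi$ let $k(\alpha)$ be the length of the longest common prefix of $\alpha$ and $\pi$. The constraints are

$$
g_\alpha(x)=\Psi_{k(\alpha)}\big(u^\alpha(x)\big)\le0 .
$$

Theorems 2.1 and 3.1 together answer the question of Section 1.

**Corollary 3.2.** *Let $m_N\ge1$ be any sequence of integers.*

1. *$\kappa_N(m_N)\to1$ if and only if $\log m_N=o(N)$.*
2. *There are absolute constants $c,C,\Lambda_0>0$ such that, if $(\log m_N)/N\to\Lambda\in(0,\Lambda_0]$, then all limit points of $\kappa_N(m_N)$ lie in*
$$\big[\,1+c\Lambda/\log(1/\Lambda),\ \ 1+C\Lambda^{1/57}\,\big].$$
3. *If $(\log m_N)/N\to\infty$, then $\kappa_N(m_N)\to2$.*

## 4 Conclusions

Function constraints leave the leading constant of smooth convex optimization unchanged exactly when their number is subexponential in the oracle budget. In that range, $(1+o(1))\sqrt{LD^2/\varepsilon}$ calls suffice when $f^*$ is known, compared with $\sqrt{2LD^2/\varepsilon}$ from the APMM bound.

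The result concerns oracle complexity. The constants in Algorithm 1 are too large for practical use, and unlike APMM it needs $L$ and $D$. We have not optimized the exponent $1/57$. The precise constant when $\log m$ is proportional to $N$ remains open.

## Appendix A. Proofs for Section 2

### A.1 The initial phase

Consider an iteration of Step 2 of Algorithm 1, with new state $(A^+,y^+,x^+)$. By (2) and $a^2=A^+$,

$$
A^+\phi(y^+)\le A\phi(y)+a\max_j\ell_j(x^+,z)+\tfrac12\|x^+-x\|^2 .
$$

The subproblem is $1$-strongly convex, so the last two terms sum to at most

$$
a\phi^*+\tfrac12\|x-x^*\|^2-\tfrac12\|x^+-x^*\|^2 .
$$

Hence this phase maintains

$$
A(\phi(y)-\phi^*)+\tfrac12\|x-x^*\|^2\le\tfrac12. \tag{6}
$$

Also $\sqrt{A^+}=a\ge\sqrt A+1/2$. The error after $k$ iterations is therefore at most $2/k^2$.

After the shift in Step 3, we have $-2W^2/n^2\le\phi^*\le0$. Every block starts with $n/(2W)\le\sqrt A\le n$. Thus the number $\nu=-\sqrt A\,\phi^*$ satisfies

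$$
0\le B\nu\le\gamma/4. \tag{7}
$$

### A.2 Two local estimates

The first lemma records what the look-ahead query reveals about the region visited by a block.

**Lemma A.1.** *The following hold for every $j$ and every $t\in[1,B]$.*

*(a) For every $u$,*

$$
A(t)\phi_j(Y(t,u))-A\phi_j(y)\le t\lambda_j(u)+\frac t{2B}\big(2B^2\|u-x\|^2-e_j\big).
$$

*(b) If $\|u-x\|\le\rho$ and $\|w-x\|\le\rho$, then*

$$
-e_j-2B^2\rho^2\le\sqrt A\,\ell_j(u,Y(t,w))-\lambda_j(u)\le2B^2\rho^2 .
$$

*Proof.* Let $E=\phi_j-\ell_j(\cdot,\bar z)$. This function is convex, $0\le E\le\frac12\|\cdot-\bar z\|^2$, and $AE(y)=e_j$. For every $s\ge0$ and all $u,w$,

$$
A(s)\|Y(s,u)-Y(s,w)\|^2\le s^2\|u-w\|^2. \tag{8}
$$

In particular,

$$
A(2B)\,E(Y(2B,u))\le2B^2\|u-x\|^2. \tag{9}
$$

Put $\theta=t/(2B)$. Then $A(t)=(1-\theta)A+\theta A(2B)$ and

$$
A(t)Y(t,u)=(1-\theta)Ay+\theta A(2B)Y(2B,u).
$$

Convexity and (9) give $A(t)E(Y(t,u))\le(1-\theta)e_j+2\theta B^2\|u-x\|^2$. Subtracting $AE(y)$ and adding the contribution $t\lambda_j(u)$ of the affine part proves (a).

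For (b), let $z=Y(t,w)$ and let $\zeta$ be the linearization of $E$ at $z$. The quantity to be bounded is $\sqrt A\,\zeta(u)$. By (2), we have $-\frac12\|\cdot-z\|^2\le\zeta\le E$. So (8) gives

$$
A\zeta(y)+t\sqrt A\,\zeta(u)=A(t)\zeta(Y(t,u))\ge-2B^2\rho^2 .
$$

The lower bound follows from $A\zeta(y)\le e_j$ and $t\ge1$.

For the upper bound, let $u'=\theta w+(1-\theta)u$. Since $\zeta$ is affine and $\zeta(z)=E(z)$, inequality (9) gives

$$
A(t)E(z)+(2B-t)\sqrt A\,\zeta(u)=A(2B)\,\zeta(Y(2B,u'))\le2B^2\rho^2 .
$$

Now use $E(z)\ge0$ and $2B-t\ge1$. ∎

In the inner loop, $z_k=Y(B_k,w_k)$ for some $w_k\in\operatorname{conv}\{x_0,\dots,x_{k-1}\}$. Moreover, since $c_1=0$,

$$
y_T=Y(B_T,\bar u),\qquad\bar u=\frac1{B_T}\sum_{k=1}^Tb_ku_k\in\operatorname{conv}\{x_1,\dots,x_T\}\subseteq K .
$$

**Lemma A.2.** *In a block that reaches Step 4, we have $\|x_k-x\|\le R$ and $h(x_k)\ge-2BR^2$ for $1\le k\le T$.*

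*Proof.* Let $\tilde x=\operatorname{Proj}_Kx$. Neither Step 2 nor Step 3 returned, so $\|\tilde x-x\|^2<\gamma$ and

$$
Bh(u)+B^2\|u-x\|^2-\bar e/2>-\gamma\qquad\text{for all }u\in K .
$$

Each $\chi(\lambda_j)$ is nonpositive on $K$. Taking $u=\tilde x$ therefore gives $\bar e\le4B^2\gamma$. For $\rho\ge\sqrt\gamma$, we also obtain

$$
h(u)\ge-2B\rho^2\qquad\text{if }u\in K\text{ and }\|u-x\|\le\rho. \tag{10}
$$

Fix $k$, and suppose that $\rho\ge\sqrt\gamma$ and $\|x_l-x\|\le\rho$ for all $l<k$. We claim that

$$
\|x_k-x\|\le50B^2\rho. \tag{11}
$$

The function $\chi$ is nondecreasing and $1$-Lipschitz, and $\sum_{j\in I}p_je_j\le\bar e$ because $\sigma\le\tau$. Lemma A.1(b) gives $h_k(\tilde x)\le2B^2\rho^2$. For $u\in K$ with $\|u-x\|\le2\rho$, the same lemma, (10) and $B\ge4$ give

$$
h_k(u)\ge h(u)-\bar e-8B^2\rho^2\ge-14B^2\rho^2 .
$$

Write $\|x_k-\tilde x\|=t\rho$. If $t\le1$, then (11) is immediate. Otherwise, apply the last bound at $u=\tilde x+(x_k-\tilde x)/t$. Convexity yields $h_k(\tilde x)-h_k(x_k)\le16tB^2\rho^2$. Strong convexity of the subproblem defining $x_k$ then gives

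$$
\tfrac12t^2\rho^2\le b_k\big(h_k(\tilde x)-h_k(x_k)\big)+\tfrac12\|\tilde x-x_{k-1}\|^2\le16\sqrt2\,tB^2\rho^2+2\rho^2 .
$$

Thus $t\le32\sqrt2B^2+4$, and (11) follows from $\|x_k-x\|\le(t+1)\rho$.

By (11), $\|x_1-x\|\le50B^2\sqrt\gamma$. The exit rule gives $\|s_l\|^2<3W\gamma$ for $2\le l<T$. Hence $\|x_l-x\|\le51B^2\sqrt\gamma$ for all $l<T$. A second application of (11) gives $\|x_T-x\|\le R$. The bound on $h(x_k)$ follows from (10). ∎

### A.3 Proof of Proposition 2.2

If the block returns at Step 2, only $x$ changes. Since $x^*\in K$, the projection decreases $\frac12\|x-x^*\|^2$ by at least $\gamma/2$.

Otherwise, write the output as $(A(t),y^+,x^+)$, and set

$$
r_j=A(t)\phi_j(y^+)-A\phi_j(y),\qquad F=\tfrac12\|x-x^*\|^2-\tfrac12\|x^+-x^*\|^2 .
$$

The change in the potential is

$$
\Phi^+-\Phi=\frac1\beta\log\sum_jp_je^{\beta r_j}+t\nu-F .
$$

Suppose that $r_j\le\tilde r_j$ for numbers $\tilde r_j$ lying in an interval of length $8B\tau$. Then (3) and the choice of $\beta$ give

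$$
\Phi^+-\Phi\le\sum_jp_j\tilde r_j+t\nu-F+\frac1{2n}. \tag{12}
$$

If the block returns at Step 3, then $t=B$ and $F=0$. By Lemma A.1(a), we may take

$$
\tilde r_j=B\chi(\lambda_j(\hat u))+B^2\|\hat u-x\|^2-\tfrac12\min\{e_j,\tau\}.
$$

These numbers lie in an interval of length $(B+\frac12)\tau$, and their $p$-average is at most $-\gamma$. By (7) and (12), $\Phi^+-\Phi\le-\gamma/2$.

It remains to treat a block that runs the inner loop, so that $t=B_T$. For functions $\psi_1,\dots,\psi_T$, define the linear functional

$$
\mathcal T(\psi_\bullet)=\sum_{k=1}^Tb_k\psi_k(x_k)+\sum_{k=2}^Tb_kc_k\big[\psi_{k-1}(x_{k-1})-\psi_{k-1}(x_k)\big].
$$

The absolute values of its coefficients sum to at most $2B$. With $s_{T+1}=0$, put

$$
Q=\frac12\sum_{k=1}^T\Big\|\frac{s_k}{b_k}-b_{k+1}c_{k+1}s_{k+1}\Big\|^2,\qquad S=\frac1{3W}\sum_{k=2}^T\|s_k\|^2 .
$$

**Part 1: a bound for each function.** Fix $j$, put $z_{T+1}=y_T$, and let $d_k=\sqrt A\,(\nabla\phi_j(z_{k+1})-\nabla\phi_j(z_k))$. The updates give

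$$
A_k(y_k-z_k)=b_k(1-c_k)\sqrt A\,s_k=\sqrt A\,s_k/b_k .
$$

The left inequality in (2) and $A_k\ge A$ therefore imply

$$
A_k\big[\ell_j(y_k,z_{k+1})-\ell_j(y_k,z_k)\big]\le\langle d_k,s_k\rangle/b_k-\tfrac12\|d_k\|^2 .
$$

Also $A_k\ell_j(y_k,z_k)=A_{k-1}\ell_j(y_{k-1},z_k)+b_k\lambda_{jk}(u_k)$. Summing over $k$ and using $\ell_j(y,z_1)\le\phi_j(y)$, we get

$$
r_j\le\sum_{k=1}^T\Big[b_k\lambda_{jk}(u_k)+\langle d_k,s_k\rangle/b_k-\tfrac12\|d_k\|^2\Big].
$$

Here $u_1=x_1$, and for $k\ge2$,

$$
\lambda_{jk}(u_k)=\lambda_{jk}(x_k)+c_k\big[\lambda_{j,k-1}(x_{k-1})-\lambda_{j,k-1}(x_k)\big]-c_k\langle d_{k-1},s_k\rangle .
$$

Substituting and maximizing over each $d_k$ gives

$$
r_j\le\mathcal T(\lambda_{j\bullet})+Q. \tag{13}
$$

**Part 2: a bound for the clipped average.** Optimality of $x_k$ gives

$$
b_k\big(h_k(x_k)-h_k(u)\big)\le\langle s_k,u-x_k\rangle\qquad\text{for all }u\in K .
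$$

We use this at $u=x^*$ and, for $k<T$, at $u=x_{k+1}$. Write $p(I)=\sum_{j\in I}p_j$. Since $\lambda_{jk}(x^*)\le-\nu$ and $\nu\le\tau$, we have $h_k(x^*)\le-\nu p(I)$. It follows that

$$
\mathcal T(h_\bullet)\le F-B_T\nu\,p(I)-\frac12\sum_{k=1}^T\|s_k\|^2+\sum_{k=1}^{T-1}\frac{b_{k+1}c_{k+1}}{b_k}\langle s_k,s_{k+1}\rangle .
$$

When we add $Q$, the inner products cancel. The coefficient of $\|s_k\|^2$ becomes

$$
\tfrac12\big(b_k^{-2}+b_k^2c_k^2-1\big)=-\frac{c_k(1-2c_k)}{2(1-c_k)} .
$$

This is zero for $k=1$ and at most $-1/(3W)$ for $k\ge2$. Hence

$$
\mathcal T(h_\bullet)+Q\le F-B_T\nu\,p(I)-S. \tag{14}
$$

**Part 3: the cost of dropping and clipping.** For $j\notin I$, Lemma A.1(a), Lemma A.2 and (7) give

$$
r_j\le\frac{B_T}{2B}\Big(\frac\sigma2-\sigma\Big)\le-B_T\nu .
$$

For these indices we take $\tilde r_j=-B_T\nu$.

For $j\in I$, Lemmas A.1(b) and A.2 give

$$
|\lambda_{jk}(x_l)-\lambda_j(x_l)|\le2\sigma\qquad(1\le k,l\le T). \tag{15}
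$$

Let $I'$ be the set of $j\in I$ such that $\lambda_j(x_l)<-\tau/2$ for some $1\le l\le T$. All terms of $h(x_l)$ are nonpositive, so Lemma A.2 gives

$$
\frac\tau2\,p(I')\le-\sum_{l=1}^Th(x_l)\le2WBR^2\le\frac\sigma2 .
$$

Thus $p(I')\le\sigma/\tau$. For $j\in I$, we take

$$
\tilde r_j=\mathcal T(\chi(\lambda_{j\bullet}))+Q+5B\sigma\,\mathbf 1_{\{j\in I'\}} .
$$

We check that $r_j\le\tilde r_j$. If $j\in I\setminus I'$, then (15) and $\tau\ge4\sigma$ show that no value entering $\mathcal T$ is clipped, so (13) applies.

If $j\in I'$, we use Lemma A.1(a) instead:

$$
r_j\le B_T\lambda_j(\bar u)+\frac\sigma4\le\sum_{k=1}^Tb_k\big[(1-c_k)\chi(\lambda_j(x_k))+c_k\chi(\lambda_j(x_{k-1}))\big]+\frac\sigma4 .
$$

The sum equals $\mathcal T$ applied to the constant sequence $\chi(\lambda_j)$. By (15), it is at most $\mathcal T(\chi(\lambda_{j\bullet}))+4B\sigma$. Since $Q\ge0$, we again have $r_j\le\tilde r_j$.

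**Part 4: the change in the potential.** For $j\in I$ and $1\le k,l\le T$, the values $\chi(\lambda_{jk}(x_l))$ lie in $[-\tau,2\sigma]$. Also $Q\le8WR^2\le\sigma$. Together with (7), this shows that $|\tilde r_j|\le4B\tau$ for every $j$, so (12) applies. By (14),

$$
\sum_jp_j\tilde r_j\le F-B_T\nu-S+\frac{5B\sigma^2}\tau=F-B_T\nu-S+\frac1{2n}.
$$

We conclude that $\Phi^+-\Phi\le1/n-S$. This proves the claim for complete blocks. If $T<W$, the exit rule gives $S\ge\gamma$, so $\Phi^+-\Phi\le-\gamma/2$. ∎

### A.4 Proof of Theorem 2.1

The bound $2/N^2$ was proved in Section A.1. For the other bound, all constants below are absolute.

The parameter choices give $\sigma=O(W^{13}/n)$, $\tau=O(W^{27}/n)$ and $1/\beta=O(W^{56}/n)$. Hence there is a constant $C_1$ such that

$$
n\ge C_1W^{57}\log(m+1) \tag{16}
$$

implies both $n\ge W^3$ and $\log(m+1)/\beta\le1/W$. Assume (16). By (6), the potential before the first block is at most $1/2+1/W$.

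No block decreases $A$. We have $B\ge\sqrt2\,W(1-1/W)^2$ and $\sqrt A\ge n/(2W)$. Therefore a complete block increases $\sqrt A$ by

$$
\sqrt{A+B\sqrt A}-\sqrt A\ \ge\ \frac B2\Big(1-\frac B{4\sqrt A}\Big)\ \ge\ \frac W{\sqrt2}\Big(1-\frac1W\Big)^3 .
$$

The stopping rule thus allows at most $(1+O(1/W))\,n/W$ complete blocks. By Proposition 2.2, they increase $\Phi$ by $O(1/W)$ in total.

Since $y\in\mathcal X$, we always have $\Phi\ge A(\phi(y)-\phi^*)\ge0$. Proposition 2.2 then limits the number of other blocks to $O(1/\gamma)=O(n/W^3)$. Each block uses at most $W+2$ calls. So, for some constant $C_2$, Algorithm 1 stops after at most $(1+C_2/W)n$ calls, with

$$
\phi(y)-\phi^*\le\frac\Phi A\le\frac{1+C_2/W}{n^2}.
$$

Given $N$, choose

$$
W=\Big\lfloor\Big(\frac N{2C_1\log(m+1)}\Big)^{1/57}\Big\rfloor .
$$

If $W\ge\max\{4,C_2\}$, take $n=N/(1+C_2/W)\ge N/2$. Then (16) holds, at most $N$ calls are made, and the error is at most $(1+C_2/W)^3/N^2$. This has the required form.

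Otherwise, $\log(m+1)/N$ is bounded below by a positive constant. The bound $2/N^2$ then suffices once $C$ is large enough. ∎

## Appendix B. Proofs for Section 3

### B.1 Properties of the hard instances

Each $\Psi_k$ with $k\ge1$ is a Moreau envelope, so it is convex with $1$-Lipschitz gradient. If $\tilde u$ is the minimizer in its definition, then

$$
\nabla\Psi_k(u)=u-\tilde u\in\operatorname{conv}\{\nabla P_i:i\le k\}.
$$

In particular,

$$
-a_l\le\partial_l\Psi_k\le0\quad\text{for all }l,\qquad\partial_l\Psi_k=0\quad\text{for }l>\bar k. \tag{17}
$$

**Lemma B.1.** *Let $1\le t\le k\le N+1$. Suppose that $u_l\le0$ for $t\le l\le k$, with equality for those $l$ that exceed $J$. Then $\Psi_k$ and $\Psi_t$ have the same value and gradient at $u$. Moreover, $\Psi_{N+1}(u)\ge1/Z$ whenever $u_{N+1}=0$.*

*Proof.* Let $\tilde u$ be the minimizer defining $\Psi_t(u)$. By (17), $\tilde u_l\le a_l$ for $t\le l\le k$. For $t<i\le\min\{k,J\}$,

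$$
P_t(\tilde u)-P_i(\tilde u)=\sum_{l=t}^{i-1}a_l(a_l-\tilde u_l)\ge0 .
$$

For $\bar t<i\le k$, we have $\tilde u_i=u_i=0$. Then (4) gives

$$
P_i(\tilde u)=1/Z_{i-1}\le1/Z_{\bar t}\le P_t(\tilde u).
$$

Hence $\Psi_k(u)\le\Psi_t(u)$. Since $\Psi_k\ge\Psi_t$ everywhere and both functions are differentiable, their values and gradients agree at $u$.

For the last claim, take $t=k=N+1$. Then $\Psi_{N+1}(u)\ge P_{N+1}(\tilde u)\ge1/Z$. ∎

**Lemma B.2.** *Each $g_\alpha$ is convex with $(1+11\delta)^2$-Lipschitz gradient. The constraints have a common feasible point $x^*$ with $\|x^*\|^2\le Z+1+3\log Z$.*

*Proof.* The functions $u_l^\alpha$ are concave, and $\Psi_k$ is convex and nonincreasing in each coordinate. So $g_\alpha$ is convex.

Put $\delta'=\delta/(1-\delta)\le4\delta/3$. For different $l$, the functions $u_l^\alpha$ depend on mutually orthogonal components of $x$. Each gradient $\nabla u_l^\alpha$ has norm at most $1+8\delta+\delta'$ and is $(\delta'/a_l)$-Lipschitz. By the chain rule and (17), $\nabla g_\alpha$ is Lipschitz with constant

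$$
(1+8\delta+\delta')^2+\delta'\le(1+11\delta)^2 .
$$

Define $x^*$ by setting $x'_{\pi|l}=\xi_l$ for $l\le J$, setting all other coordinates of $x'$ to zero, and taking $x''=\sum_{l>J}\xi_lv_l$. From (4),

$$
\sum_ka_k^2\le2,\qquad\sum_k\frac2{Z_k}\le2\sqrt2\sum_k\frac{Z_k-Z_{k-1}}{Z_k}\le3\log Z,\qquad\frac1{a_k^2Z_k^2}\le\sqrt{\omega_k}.
$$

Since $\sum_k\sqrt{\omega_k}=Z-1$, we get $\|x^*\|^2=\sum_k\xi_k^2\le Z+1+3\log Z$.

To check feasibility, fix $\alpha$ and write $u=u^\alpha(x^*)$. Let $k\le J$ be the length of the longest common prefix of $\alpha$ and $\pi$. Since $a_l\le\xi_l$, definition (5) gives

$$
u_l\ge(1+5\delta)\xi_l\quad(l\le k),\qquad u_l\ge-\tfrac43\delta a_l-\tfrac43\delta^{l-k}\xi_l\quad(k<l\le J).
$$

If $\alpha=\pi$, then $u_l\ge\xi_l\ge a_l$ for all $l$. Thus, for every $i$,

$$
P_i(u)\le1/Z_{\bar i}+a_{\bar i}(a_{\bar i}-\xi_{\bar i})=0,
$$

and so $g_\pi(x^*)\le0$. If $\alpha\ne\pi$ and $k=0$, then $g_\alpha\equiv0$.

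In the remaining case $1\le k<J$, let $\tilde u$ be obtained from $u$ by adding $a_l$ to each coordinate $l$ with $k<l\le J$. Then $\max_{i\le k}P_i(\tilde u)=P_k(\tilde u)$. By (4),

$$
\frac1{Z_J}+\frac12\sum_{l=k+1}^Ja_l^2=\frac1{Z_k},\qquad a_k\xi_k=a_k^2+\frac1{Z_k}.
$$

In particular, $\sum_{l=k+1}^Ja_l^2\le2a_k\xi_k$. The numbers $a_l\xi_l$ are also decreasing for $l\le J$. Using $\tilde u$ in the definition of $\Psi_k$, we obtain

$$
g_\alpha(x^*)\le a_k\xi_k-a_ku_k-\sum_{l=k+1}^Ja_lu_l\le\delta a_k\xi_k\Big(-5+\frac83+\frac{16}9\Big)<0 .
$$

This completes the proof. ∎

### B.2 Proof of Theorem 3.1

Take $f\equiv0$, $\mathcal X=\mathbb R^d$ and $x^0=0$. Add zero constraints if $m>q^J$. Fix a method, which we may assume makes exactly $N$ calls, and regard its output as query $N+1$. We choose $\pi$ and the vectors $v_l$ during the run.

**Queries $t\le J$.** Suppose that $w=\pi|(t-1)$ has been chosen, and let $x$ be query $t$. Mark every word $w'$ of length $l\in[t,J]$ that extends $w$ and satisfies

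$$
3x'_{w'}>\delta^{l-t+1}\|x'[w,l]\| .
$$

This marks at most $9\delta^{-2(l-t+1)}$ words of length $l$. Marks are permanent.

We keep $\pi$ away from the marks using a potential in the style of Erdős and Selfridge [7]:

$$
\Xi(w)=\sum_{\substack{w'\text{ marked}\\ w\text{ is a prefix of }w'}}(2/q)^{|w'|-|w|}.
$$

The sum includes $w'=w$ if $w$ is marked. We maintain $\Xi(w)\le1/2$ for the current prefix $w$, which implies that $w$ is unmarked. Initially $\Xi=0$.

The new marks increase $\Xi(w)$ by at most

$$
9\sum_{i\ge1}\Big(\frac2{q\delta^2}\Big)^i=\frac{18}{47}<\frac12 ,
$$

and $w$ stays unmarked. The values of $\Xi$ at the $q$ children of $w$ therefore sum to $(q/2)\Xi(w)\le q/2$. We choose $\pi|t$ to be a child with $\Xi\le1/2$.

Thus $\pi|l$ is not marked by any query $t\le l$. Now use $1+8\delta\le3$ and the term $i=t-1$ in (5). At query $t$ this gives

$$
u_l^\alpha(x)\le0\qquad\text{whenever }t\le l\le J\text{ and }\alpha|l=\pi|l. \tag{18}
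$$

**Queries $t>J$.** Choose a unit vector $v_t$ orthogonal to the earlier $v_l$ and to the $x''$-parts of queries $1,\dots,t$. This imposes at most $2N+1$ linear conditions in $\mathbb R^{2N+2}$, so it is possible. At every query $t\le N+1$ we then have

$$
u_l^\alpha(x)=0\qquad\text{whenever }l\ge t\text{ and }l>J. \tag{19}
$$

**The answers.** For each $\alpha$, answer query $t\le N$ with the value and gradient of $\Psi_{\min\{k(\alpha),t\}}\circ u^\alpha$. This function depends only on the choices already made. By (18), (19) and Lemma B.1, the answers agree with those of the final constraints $g_\alpha$.

At the output $\hat x$, (19) gives $u_{N+1}^\pi(\hat x)=0$. Lemma B.1 then gives

$$
v(\hat x,f^*)\ge g_\pi(\hat x)\ge1/Z .
$$

By Lemma B.2, the instance has smoothness constant at most $(1+77/\sqrt q)^2$ and a solution of squared norm at most $Z+1+3\log Z$. Rescaling to $L$ and $D$ proves the theorem. ∎

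### B.3 Proof of Corollary 3.2

Consider any subsequence along which $(\log m_N)/N\to\Lambda\in[0,\infty]$. Fix $q\ge784$ and apply Theorem 3.1 with $J=\min\{N,\lfloor\log m_N/\log q\rfloor\}$. Along the subsequence,

$$
\liminf\kappa_N(m_N)\ge\Big(1+\frac{77}{\sqrt q}\Big)^{-2}\Big(1-(1-2^{-1/2})\min\Big\{1,\frac\Lambda{\log q}\Big\}\Big)^{-2}. \tag{20}
$$

If $\Lambda=0$, letting $q\to\infty$ gives the lower bound $1$, and Theorem 2.1 gives the matching upper bound. If $\Lambda>0$, the right side of (20) exceeds $1$ for large $q$, because $1/\sqrt q=o(1/\log q)$. This proves Part 1.

For Part 2, take $q=\lceil\Lambda^{-4}\rceil$ with $\Lambda$ small. Then $77/\sqrt q\le77\Lambda^2$ and $\log q\le5\log(1/\Lambda)$, so (20) gives the stated lower bound. The upper bound is Theorem 2.1.

For Part 3, let $q\to\infty$ in (20) with $\Lambda=\infty$ to get the lower bound $2$. Theorem 2.1 gives $\kappa_N(m)\le2$ for all $m$. ∎
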